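# DeepSphere on HEALPix: sharp limits on the kernel width

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepSphere filters spherical signals with a graph Laplacian whose Gaussian weights have a width $t$. Narrow kernels are cheap, but rotation equivariance on $n$ pixels was only guaranteed for $t=n^\beta$ with $\beta>-1/5$. We determine how narrow the kernel can be, for smooth signals and for widths $t\to0$ with $nt$ bounded below.

On HEALPix, the untruncated kernel has three distinct thresholds. The mean equivariance error at a fixed harmonic degree vanishes if and only if $nt-\frac5{48}\log n\to\infty$. The Laplacian converges at every point if and only if $\liminf nt/\log n\ge\frac14$. It converges uniformly if and only if $t\gg n^{-2/3}$. For $nt\le n^{1/6}$ we also find the leading term of the error.

With a fixed number $k\ge3$ of nearest neighbors, the error at each fixed degree tends to its largest possible value as the resolution grows. The sampling is responsible for these thresholds: for $1\le nt\le\sqrt n$, we construct samplings on which the untruncated kernel has error $O(e^{-cnt})$, uniformly in $n$.

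## 1 Introduction

Convolutions on the sphere should be cheap and should commute with rotations. DeepSphere (Perraudin et al., 2019; Defferrard et al., 2020) joins pixels by weights $e^{-\|x-y\|^2/4t}$ and filters with polynomials of the graph Laplacian. Each pixel has on the order of $\tau=nt$ neighbors of appreciable weight, so the width sets the cost.

Theory and practice are far apart. Building on Belkin & Niyogi (2005), Defferrard et al. (2020) prove pointwise convergence and equivariance for equal-area pixels of radius $O(n^{-\alpha})$, $\alpha\le1/2$. Their proof takes $t=n^\beta$ with $-2\alpha/5<\beta<0$, which means more than $n^{4/5}$ neighbors. Their experiments on HEALPix (Górski et al., 2005) use at most 40.

Other analyses leave this gap open. For independent uniform samples, the pointwise fluctuation has order $1/(t\sqrt n)$, which requires $t\gg n^{-1/2}$ (Singer, 2006; Giné & Koltchinskii, 2006; Hein et al., 2007). Particle methods give sufficient conditions for deterministic points (Degond & Mas-Gallic, 1989). Spectral convergence (Burago et al., 2014) does not control the Laplacian applied to a sampled signal. Recent spherical layers are exactly equivariant when their quadrature is exact, and their residual error is measured numerically (Williamson et al., 2026). We know of no earlier sharp condition on the width for HEALPix.

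In this work we obtain necessary and sufficient conditions.

| sampling | requirement | condition on $\tau=nt$ |
|---|---|---|
| worst equal-area, $\alpha=1/2$ | pointwise or uniform convergence | $\tau/n^{1/2}\to\infty$ |
| HEALPix | uniform convergence | $\tau/n^{1/3}\to\infty$ |
| HEALPix | pointwise convergence | $\liminf\tau/\log n\ge1/4$ |
| HEALPix | vanishing mean equivariance error | $\tau-\frac5{48}\log n\to\infty$ |

Three features of HEALPix explain its thresholds. Each pole lacks one third of a pixel. Elsewhere, the pixels form a slowly varying lattice, which aliases the kernel. That lattice changes abruptly where the polar caps meet the equatorial belt.

## 2 Method

**Sampling.** Let $\mu$ be the uniform probability measure on $\mathbb S^2$. A sampling $\mathcal V=\{x_i\}_{i=1}^n$ is *equal-area with radius $d$* if the sphere can be partitioned into $n$ sets of measure $1/n$, the $i$-th lying within distance $d$ of $x_i$.

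HEALPix has $n=12N^2$ pixels, where $N=N_{side}$. For a continuous ring index $u\in[0,4N]$, put

$$m(u)=4\min(u,N,4N-u),\qquad \cos\theta(u)=1-\frac1{6N^2}\int_0^u m,$$

$$\psi(u,\phi)=m(u)\phi-\pi-\pi\min\big((u-N)_+,2N\big).$$

Ring $j\in\{1,\dots,4N-1\}$ consists of the $m(j)$ points of colatitude $\theta(j)$ whose longitudes satisfy $\psi(j,\phi)\in2\pi\mathbb Z$. We call the circles $u=N$ and $u=3N$ the *seams*. They separate the two *caps* from the *belt*.

**Graph.** Let $K(x,y)=e^{-\|x-y\|^2/4t}$. Unless stated otherwise, the graph is complete with weights $K(x_i,x_j)$, as in the theorems of Defferrard et al. (2020). Its Laplacian is $\mathbf L$. Up to a scalar, $\mathbf L$ is the restriction to $\mathcal V$ of their extended operator

$$\hat Lf(y)=\frac1{nt^2}\sum_{i=1}^nK(x_i,y)\big(f(y)-f(x_i)\big).$$

**Conventions.** Limits are taken along any sequence of resolutions $n\to\infty$. We always assume

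$$t\to0,\qquad \tau=nt\ge\tau_0>0.$$

The Laplace–Beltrami operator $\Delta$ has eigenvalue $\lambda=\ell(\ell+1)$ on the space $\mathcal H_\ell$ of real harmonics of degree $\ell\ge1$. Constants may depend on $\tau_0$ and $\ell$, and logarithms are natural.

## 3 Kernel width and equivariance

### 3.1 Problem formulation

We say that $\hat L$ *converges pointwise* if $\hat Lf(y)\to\Delta f(y)$ for all $f\in C^3(\mathbb S^2)$ and all $y$. It *converges uniformly* if this holds uniformly in $y$. Let $R(g)f(x)=f(g^{-1}x)$ for $g\in SO(3)$. Pointwise convergence implies *pointwise equivariance*:

$$R(g)\hat Lf(y)-\hat LR(g)f(y)\to0\qquad\text{for all } f\in C^3,\ g,\ y.$$

The mean equivariance error only involves the vertices. Let $Tf=(f(x_i))_i$ and $\|\mathbf f\|_{\mathcal V}^2=\frac1n\sum_i|\mathbf f_i|^2$. For $f$ uniform on the unit sphere of $\mathcal H_\ell\subset L^2(\mu)$, define

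$$e_\ell=\min_{a\in\mathbb R}\frac{\mathbb E\|\mathbf LTf-aTf\|_{\mathcal V}^2}{\mathbb E\|\mathbf LTf\|_{\mathcal V}^2}\in[0,1].$$

This is the error of Defferrard et al. (2020), freed from the choice of an interpolation. To see this, let $S:\mathbb R^n\to C(\mathbb S^2)$ be any linear reconstruction with $STf=f$ on $\mathcal H_\ell$. Put $\mathbf R(g)=TR(g)S$ and $\Lambda=\sup_g\|\mathbf R(g)\|$. Then

$$e_\ell\le\frac{\mathbb E_{f,g}\|\mathbf R(g)\mathbf LTf-\mathbf L\mathbf R(g)Tf\|_{\mathcal V}^2}{\mathbb E\|\mathbf LTf\|_{\mathcal V}^2}\le(1+\Lambda)^2e_\ell .$$

The upper bound is the triangle inequality. For the lower bound, replace $f$ by $R(g)^{-1}f$ and apply Jensen's inequality in $g$. The average of $R(g)S\mathbf LTR(g)^{-1}$ is an equivariant map $\mathcal H_\ell\to C(\mathbb S^2)$, hence a scalar.

We average the numerator and denominator separately. The average of their ratio is also at least $e_\ell/(2\ell+1)$, because $\|\mathbf LTf\|_{\mathcal V}^2$ never exceeds $2\ell+1$ times its mean.

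### 3.2 Finding the narrowest kernel

We first settle what the equal-area hypothesis alone can give.

**Theorem 3.1.** *Let $0<\alpha\le1/2$. If the samplings are equal-area with radius $O(n^{-\alpha})$ and $n^\alpha t\to\infty$, then $\hat L$ converges uniformly. There is a sequence of such samplings, independent of $t$, on which pointwise equivariance fails unless $n^\alpha t\to\infty$.*

The sufficient condition is a first-order quadrature estimate of the kind used in particle methods. The example shows that the exponent $-2\alpha/5$ can be lowered to $-\alpha$ and no further. HEALPix does much better.

**Theorem 3.2.** *On HEALPix:*

1. *For each fixed $\ell\ge1$, $e_\ell\to0$ if and only if $\tau-\frac5{48}\log n\to+\infty$.*
2. *Pointwise convergence and pointwise equivariance each hold if and only if $\liminf\tau/\log n\ge\frac14$.*
3. *Uniform convergence holds if and only if $\tau/n^{1/3}\to\infty$.*

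At $N_{side}=1024$, the scales $\frac5{48}\log n$, $\frac14\log n$ and $n^{1/3}$ are about $1.7$, $4.1$ and $233$.

### 3.3 Analysis of the equivariance error

**The leading term.** The first threshold comes from an explicit formula.

**Theorem 3.3.** *On HEALPix, for fixed $\ell\ge1$ and $\tau_0\le\tau\le n^{1/6}$,*

$$e_\ell=(1+o(1))\,\frac{Z}{\ell(\ell+1)+Z},\qquad Z=\frac1{9\tau^2}+\frac{192}{5\pi}\,N\,e^{-24\tau/5}.$$

The first term of $Z$ comes from the poles. At a given $\tau$, it does not improve with resolution. The second comes from the seams and grows with resolution.

For large $C$, deleting the edges longer than $\sqrt{Ct\log n}$ changes $\hat Lf$ by $O(n^{-10}\|f\|_\infty)$. Theorems 3.2 and 3.3 survive this truncation. Hence $O(\log^2n)$ neighbors suffice for pointwise convergence on HEALPix.

**A fixed number of neighbors.** The graphs used in practice are truncated more severely.

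**Theorem 3.4.** *Fix $k\ge3$ and $\ell\ge1$. Join two HEALPix pixels, with weight $K$, when either is among the $k$ nearest neighbors of the other. For every choice of widths with $\tau\ge\tau_0$, the Laplacian of this graph satisfies $e_\ell\ge1-C_{k,\ell,\tau_0}\,n^{-1/2}$.*

**A better sampling.** For the full kernel, moving the pixels removes both terms of $Z$.

**Theorem 3.5.** *There are constants $c>0$ and $C_\ell$ with the following property. For all $n$ and $t$ with $1\le nt\le\sqrt n$, some sampling of $n$ points has $e_\ell\le C_\ell\,e^{-cnt}$ for every $\ell\ge1$.*

The sampling is a minimizer of $\sum_{i,j}K(x_i,x_j)$, perturbed if necessary to make its points distinct. Relaxing particles until their forces balance is a familiar way to reduce errors in smoothed particle hydrodynamics (Price, 2012). We combine that idea with the spherical designs of Bondarenko et al. (2015).

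## 4 Conclusion

On HEALPix, DeepSphere's pointwise guarantees extend down to $t=\frac14n^{-1}\log n$, and the constant cannot be lowered. Its mean equivariance error is governed by the poles and the seams. A fixed number of neighbors does not control that error as the resolution grows.

These results concern the Laplacian acting on fixed smooth signals. They do not address degrees that grow with $n$, or the accuracy of trained networks. We also leave open whether the samplings of Theorem 3.5 can be given the hierarchical structure used for pooling.

# Supplementary Material

## A Proof of Theorem 3.1

**Preliminaries.** Let $\mu_n$ be the empirical measure of $\mathcal V$ and $\nu=\mu_n-\mu$. Let $\Pi_y$ be the projection onto $y^\perp$, and $G(w)=we^{-\|w\|^2/4}$. Define the *drift* and the *second-moment error* by

$$v(y)=t^{-2}\!\int K(x,y)\,\Pi_yx\,d\mu_n(x)=\frac n{\tau\sqrt t}\,\Pi_y\!\int G\Big(\frac{x-y}{\sqrt t}\Big)d\nu(x),$$

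$$M(y)=t^{-2}\!\int K(x,y)\,\Pi_yx\otimes\Pi_yx\,d\nu(x).$$

The two expressions for $v$ agree because $\mu$ has no drift. The drift is twice the gradient of the kernel density estimate $t^{-1}\int K\,d\mu_n$. It is the finite-sample form of the density term of Coifman & Lafon (2006).

For $f(x)=a\cdot x$ with $a\perp y$, we have exactly $\hat Lf(y)=-a\cdot v(y)$. The half-turn about $y$ fixes $y$ and sends $f$ to $-f$. Therefore

$$\text{pointwise equivariance implies } v(y)\to0\text{ for every }y.\tag{1}$$

**Proposition 1.** *If $\mathcal V$ is equal-area with radius $d=O(\sqrt t)$, then, uniformly in $y$, $|v|\le Cd/t$, $|M|\le Cd/\sqrt t$, and*

$$\hat Lf=\Delta f-v\cdot\nabla f+O\big((|M|+\sqrt t)\|f\|_{C^3}\big).\tag{2}$$

*Proof.* Let $F$ be a fixed polynomial times a Gaussian in $(x-y)/\sqrt t$. Its gradient is $O(t^{-1/2}e^{-c\|x-y\|^2/t})$. Comparing $F$ on each patch with its value at the vertex gives

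$$\Big|\int F\,d\nu\Big|\le Cd\sqrt t.\tag{3}$$

This bounds $v$ and $M$. Next, insert into $\hat L$ the expansion

$$f(x)-f(y)=\nabla f(y)\cdot\Pi_yx+\tfrac12\operatorname{Hess}f(y)(\Pi_yx,\Pi_yx)+O(\|f\|_{C^3}\|x-y\|^3).$$

A spherical disc of radius $r\ge\sqrt t$ contains $O(nr^2)$ vertices, so the remainder contributes $O(\sqrt t\|f\|_{C^3})$. Finally, $t^{-2}\int K\,\Pi_yx\otimes\Pi_yx\,d\mu=2\Pi_y+O(t)$. ∎

HEALPix is equal-area with radius $O(n^{-1/2})$. Indeed, $n\,d\mu=m(u)\,du\,d\phi/2\pi$. Stack latitude bands of measures $m(j)/n$ from north to south. Since $\sum_{i\le j}m(i)=\int_0^jm+m(j)/2$, band $j$ lies in $j-1\le u\le j+1$. Cut it into $m(j)$ equal sectors centered on the longitudes of ring $j$. These have diameter $O(1/N)$, because $\theta'\asymp1/N$ and $m\asymp N\sin\theta$.

Thus (2) holds on HEALPix, with

$$|v|\le C\sqrt n/\tau,\qquad |M|\le C\tau^{-1/2}.\tag{4}$$

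**Building the proof.** The first claim of Theorem 3.1 follows from Proposition 1.

For the second, put $\delta=n^{-\alpha}$ and move each HEALPix vertex along its ring by

$$\phi\mapsto\phi-\epsilon\sin\phi,\qquad \epsilon=\min(1/2,\ \delta/\sin\theta).$$

The vertices stay distinct and move by at most $\delta$. The new sampling is therefore equal-area with radius $O(\delta)$.

At the north pole $P$, the original drift is zero by symmetry, and the move changes no weight. It increases the first coordinate of each vertex by

$$\sin\theta\,\big[\cos(\phi-\epsilon\sin\phi)-\cos\phi\big]\ge c\min(\delta,\sin\theta)\sin^2\phi .$$

The mean of $\sin^2\phi$ on a ring is $1/2$. For large $C$, the rings with $\sqrt t\le\theta\le C\sqrt t$ contain at least $c\tau$ vertices. Hence $|v(P)|\ge c\min(\delta,\sqrt t)/t$. By (1), pointwise equivariance forces $\delta/t\to0$. ∎

## B The drift on HEALPix

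Assume $\tau\le n^{3/5}$, since (4) handles larger widths. Put $\omega=\sqrt t\log^2n$, which tends to zero. The *polar discs* and the *strips* are the sets of points within $\omega$ of a pole and of a seam, respectively. The rest of the sphere is the *bulk*.

A quantity is *negligible* if it is smaller than every power of $1/n$. Below, $A$ is an arbitrarily large constant, on which implied constants may depend.

### B.1 The poles

**Proposition 2.** *For $y$ in the disc around a pole $P$,*

$$v(y)=-\frac1{3\tau\sqrt t}\,\Pi_yG\Big(\frac{P-y}{\sqrt t}\Big)+O\Big(\frac{\tau^{-2}e^{-c\|P-y\|^2/t}+\tau^{-A}\log^4n}{\sqrt t}\Big).$$

*Proof.* Use the smooth planar coordinate $z$ with argument $\phi$ and modulus $\|x-P\|/\sqrt{8t}$. Ring $j$ consists of $4j$ equally spaced points on the circle $|z|=j/\sqrt\tau$.

Let $z_0$ correspond to $y$, and let $H(z)=G((x-y)/\sqrt t)$. Each derivative of $H$ is $O(e^{-c|z-z_0|^2})$. At negligible cost, cut $H$ off smoothly at $|z-z_0|=\log n$. Only the rings $j\le C\sqrt\tau\log^2n$ remain. Let $\bar H(\rho)$ be the mean of $H$ on $|z|=\rho$, and fix a large even integer $r$.

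We first replace the sum over ring $j$ by $4j\bar H(j/\sqrt\tau)$. This replacement is exact for polynomials of degree less than $4j$.

- For $j\le r$, Taylor's theorem bounds the error by $C\tau^{-2}e^{-c|z_0|^2}$.
- For $j>r$, subtract the Taylor polynomial of degree $r-1$ at $0$. The $r$-th angular derivative of the remainder on $|z|=\rho$ is $O(\rho^r)$. Its Fourier coefficient of order $4jb$, $b\neq0$, is therefore $O((|b|\sqrt\tau)^{-r})$. These rings contribute a total error $O(\tau^{1-r/2}\log^4n)$.

Now put $Q(u)=4u\bar H(u/\sqrt\tau)$, so that $n\int H\,d\mu=\int_0^\infty Q$. We have $Q(0)=0$ and $Q'(0)=4H(0)$. The higher odd derivatives at $0$ are $O(\tau^{-1}e^{-c|z_0|^2})$, and $\int|Q^{(r)}|=O(\tau^{1-r/2}\log^4n)$. The leading Euler–Maclaurin correction is $-Q'(0)/12$, so

$$n\int H\,d\nu=-\tfrac13H(0)+O\big(\tau^{-1}e^{-c|z_0|^2}+\tau^{1-r/2}\log^4n\big).$$

Apply $\Pi_y$ and divide by $\tau\sqrt t$. ∎

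### B.2 Away from the poles

Let $y$ have ring coordinate $u$ and longitude $\phi$. The ring spacing is $h=\theta'(u)$, and the wavenumber along the ring is $\zeta=m(u)/\sin\theta$. Put $s=\zeta^2/n$. The definitions give $h=2\zeta/n$ and

$$s=\frac2{\cos^2(\theta/2)}\ \text{ in the north cap},\qquad s=\frac4{3\sin^2\theta}\ \text{ in the belt}.$$

Thus $4/3\le s\le12/5$, with $s=12/5$ on the seams. The southern half of HEALPix mirrors the northern half.

Write $\psi_j=\psi(j,\phi)$ and $\gamma_p=h(4\pi t)^{-1/2}e^{-h^2p^2/4t}$. With $e_\theta,e_\phi$ the unit coordinate vectors at $y$, define

$$\Theta(y)=\sum_{b\in\mathbb Z}e^{-b^2s\tau}\sum_j\gamma_{j-u}\Big[\frac{h(j-u)}t\cos(b\psi_j)\,e_\theta-2b\zeta\sin(b\psi_j)\,e_\phi\Big].\tag{5}$$

**Proposition 3.** *In the bulk, $v=\Theta+O(\tau^{-A}/\sin\theta)$ and $M=O(\tau^{-A})$. In the strips, $v=\Theta+O(\tau^{-1})$.*

*Proof.* Let $x(q)$ be the point with ring coordinate $u+q_1$ and longitude $\phi+2\pi q_2/m(u+q_1)$. In these coordinates $n\,d\mu=dq$, and the vertices form the rows

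$$q_1=j-u,\qquad q_2\in\mathbb Z-\psi_j/2\pi .$$

Put $Jq=hq_1e_\theta+(2\pi/\zeta)q_2e_\phi$ and $m=m(u)$. For $|q|\le m/16$, on either side of a seam,

$$Dx=J+O\big(|q|/(Nm)\big),\qquad D^rx=O(N^{-1}m^{1-r})\quad(r\ge2).$$

Here we use that $\theta'$ and $m$ are continuous, that $m$ is piecewise affine with bounded slope, and that $\theta^{(r)}=O(N^{-r})$ on each piece.

Rescale by $q=\sqrt\tau z$ and cut off smoothly at $|z|=\log n$, at negligible cost. With $\varepsilon=\sqrt t/\sin\theta=O(\log^{-2}n)$, we get

$$\frac{x-y}{\sqrt t}=\sqrt nJz+E(z).$$

The function $E$ is continuous. It and its one-sided derivatives are $O(\varepsilon(1+|z|)^2)$. The singular values of $\sqrt nJ$ are bounded above and below. Hence $G((x-y)/\sqrt t)-G(\sqrt nJz)$ and its one-sided derivatives are $O(\varepsilon e^{-c|z|^2})$.

Consider any continuous, compactly supported $H$ that is smooth on each side of a line $z_1=\text{const}$, with all derivatives $O(e^{-c|z|^2})$. We claim that

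$$\frac1\tau\sum_{\text{vertices}}H(q/\sqrt\tau)-\int H=\begin{cases}O(\tau^{-A})&\text{if the line misses the support},\\ O(\tau^{-1})&\text{in general}.\end{cases}$$

Poisson summation replaces each row sum by an integral, whatever its offset, with total error $O(\tau^{-A})$. What remains is a Riemann sum of step $\tau^{-1/2}$ for the function $\int H\,dz_2$. Its Fourier transform decays rapidly in the first case. It decays quadratically in the second, since the function is continuous and its derivative has bounded variation. A second Poisson summation proves the claim.

The claim bounds $M$ directly. It also lets us replace $G((x-y)/\sqrt t)$ by $G(\sqrt nJz)$ in $v$, with the stated errors. Since $G$ is odd, the resulting drift is

$$2\nabla_w\Big|_{w=0}\ \frac1\tau\sum_qe^{-\|Jq-w\|^2/4t}.$$

By Poisson summation, row $j$ contributes

$$\frac h{\sqrt{4\pi t}}\,e^{-(h(j-u)-w_1)^2/4t}\sum_be^{-b^2s\tau}e^{ib(\zeta w_2+\psi_j)}$$

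to the normalized sum. Differentiating gives (5). ∎

**The bulk.** There, $\psi_j$ is affine in $j$ over all rings that matter. Its slope is $2\pi\chi$, where $\chi=2\phi/\pi$ in the north cap and $\chi=-1/2$ in the belt. Poisson summation in $j$ gives, up to a negligible error,

$$\Theta(y)=-2\sum_{(a,b)\in\mathbb Z^2}\xi_{ab}\,e^{-t|\xi_{ab}|^2}\sin\big(2\pi au+b\psi(u,\phi)\big),\tag{6}$$

where

$$\xi_{ab}=\nabla(2\pi au+b\psi)=\frac{2\pi}h(a+b\chi)\,e_\theta+b\zeta\,e_\phi,\qquad \frac{|\xi_{ab}|^2}n=sb^2+\frac{\pi^2}s(a+b\chi)^2.\tag{7}$$

Every sine in (6) vanishes at a vertex, so $\Theta$ is negligible at the vertices of the bulk.

**A general bound.** The same summation applies to the term $b=0$ of (5) in the strips. Since $\pi^2/s>s$, bounding the other terms absolutely gives

$$|\Theta|\le C\sqrt n\,e^{-s\tau}+\text{negligible}\tag{8}$$

everywhere outside the polar discs.

### B.3 The mean square

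**Proposition 4.** *If $\tau\le\frac1{20}\log n$, then $\|v\|_{\mathcal V}\to\infty$. If $\frac1{20}\log n\le\tau\le n^{3/5}$, then $\|v\|_{\mathcal V}^2=(2+o(1))Z$.*

*Proof.* **Small widths.** At a vertex of ring $N$, we have $\psi_{N-p}\equiv-4p\phi$ and $\psi_{N+p}\equiv-\pi p$ modulo $2\pi$. Up to a negligible error,

$$\Theta\cdot e_\phi=4\zeta\sum_{b,p\ge1}b\,e^{-12b^2\tau/5}\,\gamma_p\sin(4bp\phi).$$

Multiply by $\sin4\phi$ and average over the ring. Terms with $bp\ge N-1$ are negligible, so the result is

$$2\zeta e^{-12\tau/5}\gamma_1\ge c\sqrt{n/\tau}\,e^{-12\tau/5}.$$

On this ring $v=\Theta+O(1)$, and the ring holds a fraction $1/(3N)$ of the vertices. Hence $\|v\|_{\mathcal V}^2\ge cn^{1/2-6/25}/\log n\to\infty$.

Now assume $\tau\ge\frac1{20}\log n$. For large $A$, the factor $\tau^{-A}$ absorbs any fixed power of $\log n$.

**The polar discs.** The error in Proposition 2 has squared norm $o(\tau^{-2})$. By (3), the main term at each pole has squared norm

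$$\frac{1+o(1)}{9\tau^2t}\int\frac{\|y-P\|^2}t\,e^{-\|y-P\|^2/2t}\,d\mu(y)=\frac{1+o(1)}{9\tau^2}.$$

We used that $r=\|y-P\|$ has density $r/2$ on $[0,2]$.

**The bulk.** Outside the discs, Proposition 3 shows that $v-\Theta$ has squared norm

$$O(\tau^{-2A}\log n+\omega\tau^{-2})=o(\tau^{-2}).$$

Since $\Theta$ is negligible at bulk vertices, it only remains to sum $|\Theta|^2$ over the strips.

**The strips.** If $\tau\ge\log^2n$, both this sum and $Ne^{-24\tau/5}$ are negligible, by (8). So assume $\tau\le\log^2n$. In a strip, $h$, $\zeta$ and $s$ equal their seam values up to factors $1+O(\omega)$, and $\omega$ beats every power of $\log n$. We may therefore use the seam values.

Take a vertex of ring $N\pm l$ in the northern strip. Let $\tilde\psi_j$ be the affine continuation of $\psi_j$ from its side of the seam, using the belt when $l=0$. With $\tilde\psi$ in place of $\psi$, the sum (5) vanishes by parity. After subtracting it, only rings beyond the seam contribute. For such a ring, at index distance $p>l$ from the vertex, the phases modulo $2\pi$ are:

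| vertex | $\psi_j$ | $\tilde\psi_j$ |
|---|---|---|
| ring $N+l$, $l\ge0$ | $\pi l-4(p-l)\phi$ | $\pi p$ |
| ring $N-l$, $l\ge1$ | $4l\phi-\pi(p-l)$ | $4p\phi$ |

Divide $\Theta$ by $4\zeta e^{-s\tau}$. The terms $b=\pm1$ of its $e_\phi$ component are, up to sign,

$$\sum_{p>l}\gamma_p\sin4(p-l)\phi\qquad\text{or}\qquad\sum_{p>l}\gamma_p\sin4p\phi-\sin(4l\phi)\sum_{p>l}(-1)^{p-l}\gamma_p .$$

We take the mean square on each ring and sum over the rings. Three contributions are $o(1)$.

- The alternating sum is at most $\gamma_l$ in absolute value, and $\sum_l\gamma_l^2=O(\tau^{-1/2})$.
- The terms $b=\pm1$ of the $e_\theta$ component are $O(\sum_{p>l}p\gamma_p/\tau)=O(\tau^{-1/2}e^{-cl^2/\tau})$. Their squares sum to $O(\tau^{-1/2})$.
- The terms $|b|\ge2$ are $O(e^{-3s\tau})=O(n^{-c})$, on $O(\log^3n)$ rings.

The term $b=0$ cancels in the subtraction. The remaining sines are orthogonal on each ring, because terms with $p>\sqrt\tau\log n$ are negligible. They contribute

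$$\frac12\sum_{p\ge1}(2p-1)\gamma_p^2\sim\frac{h^2}{4\pi t}\int_0^\infty p\,e^{-h^2p^2/2t}\,dp=\frac1{4\pi}.$$

There are two seams, each ring holds a fraction $(1+o(1))/(3N)$ of the vertices, and $\zeta^2=144N^2/5$. The strips therefore contribute asymptotically

$$\frac2{3N}\cdot16\zeta^2e^{-24\tau/5}\cdot\frac1{4\pi}=\frac{384}{5\pi}Ne^{-24\tau/5}.$$

Adding the two poles gives $(2+o(1))Z$. ∎

## C Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.3.** By rotation invariance, at every point,

$$\mathbb Ef^2=1,\qquad \mathbb Ef\nabla f=0,\qquad \mathbb E\,\nabla f\otimes\nabla f=\tfrac\lambda2\Pi_y.\tag{9}$$

Work in the norm $(\mathbb E\|\cdot\|_{\mathcal V}^2)^{1/2}$. The vector $Tf$ has norm one. The vector $T(v\cdot\nabla f)$ is orthogonal to it and has squared norm $\lambda\|v\|_{\mathcal V}^2/2$. With $\eta=\|M\|_{\mathcal V}+\sqrt t$, equation (2) gives

$$\sqrt{e_\ell}=\frac{(\lambda\|v\|_{\mathcal V}^2/2)^{1/2}+O(\eta)}{(\lambda^2+\lambda\|v\|_{\mathcal V}^2/2)^{1/2}+O(\eta)}.\tag{10}$$

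If $\tau\le\frac1{20}\log n$, then $\eta=O(1)$, while $\|v\|_{\mathcal V}$ and $Z$ tend to infinity. Both sides of the claimed formula tend to one.

Suppose $\frac1{20}\log n\le\tau\le n^{1/6}$. The discs and strips hold a fraction $O(\omega)$ of the vertices. By (4) and Proposition 3,

$$\eta^2=O(\omega+\tau^{-2A}+t)=o(\tau^{-2})=o(Z).$$

Insert Proposition 4 into (10). ∎

**Proof of Theorem 3.2, part 1.** For $\tau\le n^{1/6}$, Theorem 3.3 shows that $e_\ell\to0$ exactly when $Z\to0$. Since $N=\sqrt{n/12}$, this is the stated condition. For $\tau\ge n^{1/6}$, both $\eta$ and $\|v\|_{\mathcal V}$ tend to zero, by (4) and Proposition 4. Then $e_\ell\to0$ by (10).

**Part 2, sufficiency.** Suppose $\liminf\tau/\log n\ge1/4$. By (2) and (4), it suffices to prove $v(y)\to0$ for each fixed $y$, and we may assume $\tau\le n^{3/5}$.

At a pole, $v=0$ by symmetry. On a seam, Proposition 3 and (8) give

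$$|v|=O(\sqrt ne^{-12\tau/5}+\tau^{-1})\to0.$$

Any other $y$ eventually lies in the bulk. By (7), the nonzero vectors $\xi_{ab}$ satisfy:

- $|\xi_{ab}|^2/n\ge5\pi^2/12$ if $b=0$;
- $|\xi_{ab}|^2/n\ge s>2$ in a cap, if $b\ne0$;
- $|\xi_{ab}|^2/n\ge s+\pi^2/(4s)\ge\pi$ in the belt, if $b$ is odd;
- $|\xi_{ab}|^2/n\ge16/3$ in the belt, if $b\neq0$ is even.

Hence (6) gives $\Theta(y)=O(\sqrt ne^{-(2+\delta)\tau})\to0$ for some $\delta=\delta(y)>0$, and Proposition 3 gives $v(y)\to0$.

**Part 2, necessity.** Suppose $\tau\le(\frac14-\delta)\log n$ along a subsequence, with $\delta>0$. By (7), we can choose a small coordinate rectangle $U$ in the north cap, with $\theta$ small but bounded away from zero and $\phi$ near zero, with the following property. On $U$, the shortest nonzero vectors are $\xi_{0,\pm1}$, and $|\xi_{01}|^2\le(2+\delta)n$.

Then $a_n(y)=\sqrt ne^{-t|\xi_{01}|^2}$ tends to infinity on $U$, and $\Theta/a_n$ is uniformly bounded by (6). If pointwise equivariance held, (1) and Proposition 3 would give $\Theta/a_n\to0$ on $U$. For a smooth nonzero bump $\varphi\ge0$ supported in $U$, dominated convergence would give

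$$\int\varphi\,\frac{\Theta\cdot e_\phi}{a_n}\,\sin\psi\,d\mu\to0.$$

Now insert (6). The terms $(0,\pm1)$ contribute $-4\int\varphi\sqrt s\sin^2\psi\,d\mu$. After expanding all products of sines, the only nonoscillating term is $-2\int\varphi\sqrt s\,d\mu\ne0$.

Every other phase is, up to a constant, $N$ times a fixed smooth function, and its gradient has length at least $c\sqrt n$. The amplitudes have $C^1$ norms of total size $O(\log n)$. One integration by parts shows that these terms tend to zero. This is a contradiction.

**Part 3.** Note that $\tau\sqrt t=(\tau/n^{1/3})^{3/2}$. If this tends to infinity, then (4), (8) and Propositions 2 and 3 give $\sup|v|\to0$. Uniform convergence follows from (2).

Conversely, assume uniform convergence. We may suppose $\tau\le n^{3/5}$. Applying (2) and (4) to the three coordinate functions gives

$$\sup|v|\le o(1)+C\tau^{-1/2}.$$

Proposition 4 then forces $\tau\ge\frac1{20}\log n$ eventually, so $\sup|v|\to0$. At distance $\sqrt t$ from a pole, Proposition 2 gives $|v|\ge c/(\tau\sqrt t)$. Hence $\tau\sqrt t\to\infty$. ∎

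## D Proof of Theorem 3.4

Since HEALPix is equal-area with radius $O(n^{-1/2})$, the edges have length $O(n^{-1/2})$ and the degrees are bounded. Therefore

$$\mathbf LTf(y)=-W(y)\cdot\nabla f(y)+O(1/n),\qquad W(y)=\sum_{x\sim y}K(x,y)\,\Pi_yx.\tag{11}$$

Let $y$ lie on ring $N$, with longitude $\phi\in[0,2\pi)$. In the coordinates of Proposition 3, its neighbors satisfy

$$\sqrt n(x-y)=\alpha_1q_1e_\theta+\alpha_2q_2e_\phi+O(n^{-1/2}),\qquad \alpha_1^2=\tfrac{48}5,\quad\alpha_2^2=\tfrac{5\pi^2}3 .$$

Vertices on the cap side have $q=(-p,\ r+2p\phi/\pi)$ with integers $p\ge1$ and $r$. The others have $q=(p,\ r+p/2)$ with $p\ge0$.

Ring $N-1$ contains a vertex at rescaled distance at most $(\alpha_1^2+\alpha_2^2/4)^{1/2}+o(1)<3.8$. On the rings $j\ge N$, only two vertices other than $y$ lie within rescaled distance $4$. Since $k\ge3$, the vertex $y$ has a neighbor on the cap side when $N$ is large.

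The integer labels of the neighbors form one of finitely many patterns $I$. Let $I_+\ne\emptyset$ be the part on the cap side, and put $a=1/(4\tau)\in[0,1/(4\tau_0)]$. Then

$$\sqrt n\,W\cdot e_\phi=\alpha_2F_{I,a}(\phi)+O(n^{-1/2}),$$

where

$$F_{I,a}(\phi)=c_{I,a}+\sum_{(p,r)\in I_+}\Big(r+\frac{2p\phi}\pi\Big)\exp\Big(-a\alpha_1^2p^2-a\alpha_2^2\Big(r+\frac{2p\phi}\pi\Big)^2\Big).$$

The term $c_{I,a}$ is continuous in $a$ and independent of $\phi$.

No $F_{I,a}$ vanishes identically on $\mathbb R$. For $a=0$, it is affine with positive slope. For $a>0$, the sum is the derivative of a combination of Gaussians with negative coefficients, and such a combination is not affine.

By analyticity, each $F_{I,a}$ has finitely many zeros in $[0,2\pi]$. So each value of $a$ has a neighborhood, and an interval of longitudes, on which all the $|F_{I,a}|$ are bounded below. By compactness in $a$, at least $cN$ vertices have $|W|\ge cn^{-1/2}$. Hence $\|W\|_{\mathcal V}^2\ge cn^{-3/2}$.

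By (9) and (11), $\mathbb E\langle\mathbf LTf,Tf\rangle_{\mathcal V}=O(1/n)$, while $\mathbb E\|\mathbf LTf\|_{\mathcal V}^2\ge cn^{-3/2}$ for large $n$. Thus

$$1-e_\ell=\frac{(\mathbb E\langle\mathbf LTf,Tf\rangle_{\mathcal V})^2}{\mathbb E\|\mathbf LTf\|_{\mathcal V}^2}\le Cn^{-1/2}.\qquad∎$$

## E Proof of Theorem 3.5

**Preliminaries.** Since $e_\ell\le1$ and $\tau\le\sqrt n$, we may assume that $n$ is large. We use the following result.

**Proposition 5** (Bondarenko et al., 2015). *There are $C,c>0$ such that, for all integers $L\ge1$ and $n\ge CL^2$, some $n$ points of $\mathbb S^2$ at mutual distances at least $cn^{-1/2}$ average every polynomial of degree at most $L$ exactly.*

Let $\nu_j$ be the component of $\nu$ in $\mathcal H_j$, and put $\kappa=1/(2t)$. The Funk–Hecke formula gives

$$\mathcal E:=t^{-1}\iint K\,d\nu\,d\nu=\sum_{j\ge1}k_j(t)\|\nu_j\|^2,\qquad k_j(t)=\sqrt{\pi/t}\;e^{-\kappa}I_{j+1/2}(\kappa)>0,$$

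where $I$ is the modified Bessel function. Minimizing $\mathcal E$ is equivalent to minimizing $\sum_{i,j}K(x_i,x_j)$.

**The minimal energy.** Take the points of Proposition 5 with $L=\lfloor c_0\sqrt n\rfloor$, for a small constant $c_0\le1$. Then $\nu_j=0$ for $j\le L$.

For $B\ge L$, set $t'=c_1/B^2$ with $c_1$ small. The Legendre bound $1-P_j(\cos\theta)\le Cj^2\theta^2$ gives $k_j(t')\ge1/2$ for $j\le B$. By separation, the energy at width $t'$ is $O(1/(nt'))$. Hence

$$\sum_{j\le B}\|\nu_j\|^2\le CB^2/n.$$

Monotonicity in the order, followed by a contour shift in the Fourier integral for $I_j$, gives

$$I_{j+1/2}(\kappa)\le I_j(\kappa)\le e^{-j\sigma}I_0(\kappa\cosh\sigma)\qquad(\sigma\ge0).$$

Take $\sigma=Lt\le1$. Using $I_0(x)\le Cx^{-1/2}e^x$ and $\cosh\sigma-1\le\sigma^2$, we get $k_j(t)\le Ce^{-jLt/2}$ for $j\ge L$. Summing over dyadic ranges of $j$,

$$\min\mathcal E\le C\sum_{r\ge0}4^re^{-2^rL^2t/2}\le Ce^{-c\tau}.\tag{12}$$

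**The minimizer.** Let $(x_i)$ minimize $\mathcal E$ over $(\mathbb S^2)^n$. Each $x_i$ minimizes the potential $\sum_{j\ne i}K(x_j,\cdot)$. This has two consequences.

- The gradient of the potential vanishes at $x_i$, so $v(x_i)=0$.
- Its value at $x_i$ is at most its mean, which is at most $\tau$. So every spherical disc of radius $\sqrt t$ contains $O(\tau)$ points.

If some points coincide, separate them so slightly that the energy bound (12) and the counting bound persist, and $|v(x_i)|\le e^{-\tau}$.

**Higher moments.** In the reproducing kernel Hilbert space of $K$ on $\mathbb R^3$, the function $U=\int K(x,\cdot)\,d\nu(x)$ has squared norm $t\mathcal E$. Fix a multi-index $\beta$. The functionals $U\mapsto t^{|\beta|/2}\partial^\beta U(x_i)$ have a Gram matrix with entries $O(e^{-\|x_i-x_j\|^2/8t})$. Its absolute row sums, and hence its norm, are $O(\tau)$. Therefore

$$\sum_it^{|\beta|}|\partial^\beta U(x_i)|^2\le C_\beta\,\tau t\,\mathcal E=C_\beta\,nt^2\mathcal E.$$

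A monomial times a Gaussian is a finite combination of derivatives of that Gaussian. It follows that

$$\frac1n\sum_i\Big|t^{-1}\!\int K(x,x_i)\Big(\frac{x-x_i}{\sqrt t}\Big)^\beta d\nu(x)\Big|^2\le C_\beta\,\mathcal E.\tag{13}$$

**Concluding the proof.** Let $f\in\mathcal H_\ell$ have unit norm, and regard it as a polynomial. On the sphere, $y\cdot(x-y)=-\|x-y\|^2/2$. Thus $f(x)-f(y)-\nabla f(y)\cdot\Pi_yx$ is a combination of monomials $(x-y)^\beta$ with $2\le|\beta|\le\max(2,\ell)$, whose coefficients are bounded in terms of $\ell$.

Replacing $\mu_n$ by $\mu$ in $\hat L$ gives an equivariant operator. It acts on $\mathcal H_\ell$ by a positive scalar $\lambda(t)$, which is continuous in $t$ and tends to $\lambda$ as $t\to0$. So $\lambda(t)\ge c_\ell>0$ for $t\le1$.

The drift bound, (12) and (13) now give

$$\|T\hat Lf-\lambda(t)Tf\|_{\mathcal V}^2\le C_\ell e^{-c\tau}.$$

Since $\mathbb E\|Tf\|_{\mathcal V}^2=1$, this proves the theorem when the right side is at most $c_\ell^2/4$. Otherwise the theorem follows from $e_\ell\le1$, after enlarging $C_\ell$. ∎
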